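# For languages with small NFAs, changing the field of a weighted automaton can cost $n^{\Theta(\log n)}$ states, and no more

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted automata over $\mathbb Z_2$ can be exponentially smaller than non-deterministic finite automata (NFAs), and also than weighted automata over other fields. We determine how much of the second advantage remains when the language has a small NFA.

If a language has an $n$-state NFA and an $n$-state weighted automaton over one field, then it has a weighted automaton with $n^{O(\log n)}$ states over every field. We show that this is optimal up to the constant in the exponent. Our example is a single $n$-state automaton that recognizes the same language as an NFA and over $\mathbb Z_2$. That language needs $n^{(1/4+o(1))\log n}$ states in every other characteristic, and in every NFA of polynomial ambiguity.

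We also show that every set of primes is the set of characteristics in which some family with polynomial-size NFAs has polynomial-size weighted automata. Finally, we find the exact worst-case cost of the Kleene star for $n$-state weighted automata over $\mathbb Z_2$, which is $2^{n^2/4-\Theta(n)}$ states.

## 1. Introduction

A weighted automaton (WA) over a field recognizes a language when it gives weight one to the words of the language and weight zero to all others. Over any field, WAs can be learned from queries and counter-examples at a cost polynomial in their minimal size [1, 2]. Kaznatcheev and Panangaden [1] argue for using WAs over $\mathbb Z_2$ (WA2s) to learn regular languages. They treat NFAs and WA2s as two acceptance criteria for one kind of machine, and prove that each can be exponentially smaller than the other.

This leaves two questions. How compact can a machine be if the two criteria agree on it? And, since a learner may use any field, how much can the choice of field improve compactness?

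For arbitrary languages, the second question is settled. Building on [3], Kiefer and Widdershoven [4] give $n$-state WA2s that need $2^n-1$ states over $\mathbb Q$. We study languages that also have small NFAs, such as those given by short regular expressions. For these, the two questions have the same answer.

Theorem 6 shows that the worst-case cost of changing the field is $n^{\Theta(\log n)}$, and that a machine on which the two criteria agree already attains it. Theorem 9 gives matching bounds, up to a constant in the exponent, when the WA2 is allowed to be larger than the NFA. Theorem 10 extends the lower bound to NFAs of polynomial ambiguity. Theorem 12 shows that the primes over which a family is compact can form any set. Theorem 13 considers non-determinism added on top of a WA2, where one Kleene star already costs super-exponentially many states.

The matrix tools are classical:

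- The upper bound adapts the rank-halving argument of Lovász and Saks [5].
- The lower bounds on changing the field use the Möbius factorization of Wilf [6] and Lindström [7]. Lovász and Saks applied it to subspace intersection.
- The collapse of such ranks in the defining characteristic is well known in finite geometry [8].

Our contribution is the automata, and the fact that they meet the upper bound.

Two earlier separations come closest. The partition matrices of Bodlaender et al. [9] have a cover of size $n$ and rank at most $n$ over $\mathbb Z_2$, but their rational rank is only $n^{\Theta(\log\log n)}$. Göös, Kiefer and Yuan [10] show that a union of two unambiguous automata can need $n^{\tilde\Omega(\log n)}$ unambiguous states. Such a union has a quadratic-size WA over every field, so it does not separate fields. For a comparison of the two criteria from the viewpoint of evaluation, see [11].

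## 2. Formal background

Logarithms are to base two unless indicated.

### 2.1 Finite state automata

A *finite state automaton* (FSA) has a finite set $Q$ of states, labelled transitions, and sets of starting and final states. Read as an NFA, it recognizes the words that have an accepting path. It has *polynomial ambiguity* if the number of accepting paths is bounded by a polynomial in the length of the word.

A WA of size $n$ over $\mathbb F$ consists of a row vector $\alpha$, a column vector $\omega$, and an $n\times n$ matrix $M^\sigma$ for each letter. It gives $w=\sigma_1\cdots\sigma_m$ the weight $\alpha M^w\omega$, where $M^w=M^{\sigma_1}\cdots M^{\sigma_m}$. The *Hankel matrix* of a language $L$ is $H_L(u,v)=[uv\in L]$.

**Proposition 1** ([12, 13]). *The smallest WA over $\mathbb F$ recognizing $L$ has size $\mathrm{rank}_{\mathbb F}(H_L)$.*

The rank of a 0/1 matrix depends only on the characteristic $p$, which is a prime or zero. We therefore write this size as $|\mathrm{WA}_p(L)|$. The size of a smallest NFA is $|\mathrm{NFA}(L)|$. A minor that is non-zero modulo $p$ is non-zero, so $|\mathrm{WA}_p(L)|\le|\mathrm{WA}_0(L)|$.

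**Definition 2.** For a prime $p$, an FSA is *$p$-consistent* if the number of accepting paths of every word is either zero or congruent to $1$ modulo $p$.

A $p$-consistent FSA recognizes the same language as an NFA and as a WA over $\mathbb Z_p$. Unambiguous automata are $p$-consistent for every $p$. For $p=2$, the condition is a finite-state analogue of the class $\mathrm{ModZ}_2\mathrm P$ [14].

### 2.2 Tools from communication complexity and lattice theory

The first tool is a counting form of the argument in [5].

**Lemma 3.** *Let $K$ be a 0/1 matrix whose zeros are covered by $n$ all-zero rectangles. If $K$ has rank less than $2^t$ over some field, then its ones can be partitioned into at most $\sum_{i<t}\binom ni$ all-one rectangles.*

*Proof.* If $t=0$ then $K$ has no ones, and if $n=0$ then it has no zeros. Otherwise, let $A\times B$ be a rectangle of the cover. Since $K[A,B]=0$,
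$$\mathrm{rank}\,K[A,\bar B]+\mathrm{rank}\,K[\bar A,B]\le \mathrm{rank}\,K<2^t.$$
After transposing if necessary, $K[A,\bar B]$ has rank less than $2^{t-1}$.

Every one of $K$ lies in this submatrix or in the rows $\bar A$. In both parts, the other $n-1$ rectangles cover the zeros. By induction on $n$, the number of rectangles needed is at most
$$\sum_{i<t-1}\binom{n-1}i+\sum_{i<t}\binom{n-1}i=\sum_{i<t}\binom ni.\qquad\square$$

For the second tool, let $\mathcal F$ be a family of subsets of $Q$ that contains $\emptyset$ and is closed under intersection. Its *Möbius function* $\mu:\mathcal F\to\mathbb Z$ is determined by
$$\sum_{X\in\mathcal F,\ X\subseteq Y}\mu(X)=[Y=\emptyset]\qquad(Y\in\mathcal F).\tag{1}$$
Given an FSA, let $R(u)$ be the set of states reached from a starting state by $u$. Let $C(v)$ be the set of states from which $v$ reaches a final state.

**Lemma 4.** *Suppose that all sets $R(u)$ and $C(v)$ belong to $\mathcal F$, and that every non-empty member of $\mathcal F$ occurs both as an $R(u)$ and as a $C(v)$. Then the language $L$ of the NFA satisfies*
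$$|\mathrm{WA}_p(L)|=\bigl|\{X\in\mathcal F: X\ne\emptyset,\ \mu(X)\neq0\text{ in characteristic }p\}\bigr|.$$

*Proof.* We have $H_L(u,v)=[R(u)\cap C(v)\ne\emptyset]$. Up to zero or repeated rows and columns, $H_L$ is thus indexed by the non-empty $U,V\in\mathcal F$. By (1), its entries are
$$[U\cap V\neq\emptyset]=-\sum_{X\ne\emptyset}[X\subseteq U]\,\mu(X)\,[X\subseteq V].$$
This matrix is $-Z^T\mathrm{diag}(\mu)Z$, where $Z(X,U)=[X\subseteq U]$. When the sets are ordered by size, $Z$ is unitriangular, so it is invertible over every field. Proposition 1 finishes the proof. $\square$

We use two families over a prime field $\mathbb F_q$.

- The *projective points* are the one-dimensional subspaces of $\mathbb F_q^d$. A *projective flat* is the set of points in a linear subspace.
- The *affine points* are the vectors of $\mathbb F_q^d$. An *affine flat* is a translate of a linear subspace, or the empty set.

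**Lemma 5.** *The projective flat of a $k$-dimensional linear subspace has $\mu=(-1)^kq^{k(k-1)/2}$. An affine flat of dimension $k\geq0$ has $\mu=(-1)^{k+1}\prod_{i=1}^k(q^i-1)$.*

*Proof.* These standard values follow from Weisner's theorem [15, Corollary 3.9.3]. For a point $x$ of a flat $X$, it states that $\mu$ sums to zero over the flats whose join with $x$ is $X$. Those flats are $X$ itself and the hyperplanes of $X$ that miss $x$. For $k\ge1$, there are $q^{k-1}$ such hyperplanes in the projective case and $q^k-1$ in the affine case. Now induct on $k$. $\square$

Write $G_d(q)$ for the number of linear subspaces of $\mathbb F_q^d$. Counting reduced echelon forms gives, for $d\ge1$,
$$q^{\lfloor d^2/4\rfloor}<G_d(q)\le 2^dq^{d^2/4}.\tag2$$

## 3. Size of WAs for languages with small NFAs

### 3.1 Changing the field has quasi-polynomial cost

**Theorem 6.**

*(a) Suppose that $|\mathrm{NFA}(L)|\le n$ and that $|\mathrm{WA}_p(L)|\le r$ in some characteristic $p$. Put $s=\lfloor\log(r+1)\rfloor$. Then, in every characteristic $p'$,*
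$$|\mathrm{WA}_{p'}(L)|\le1+\sum_{i=0}^{s}\binom ni.$$

*(b) For every prime $p$ and every $d\ge2$, there is a $p$-consistent FSA over four letters with $n=(p^d-1)/(p-1)$ states whose language $L_{p,d}$ satisfies*
$$|\mathrm{WA}_{p'}(L_{p,d})|=G_d(p)-1\qquad\text{for every characteristic }p'\ne p.$$

For $r=n$, part (a) gives at most $n^{\log n+O(1)}$ states. For fixed $p$, equation (2) shows that the size in part (b) is $n^{(1/4+o(1))\log_pn}$.

*Proof of (a).* Each state $x$ of the NFA gives a rectangle $\{u:x\in R(u)\}\times\{v:x\in C(v)\}$. As in [1], these rectangles cover exactly the ones of $H_L$. They therefore cover the zeros of $K=J-H_L$, where $J$ is the all-one matrix.

In characteristic $p$, the rank of $K$ is at most $r+1<2^{s+1}$. Lemma 3 writes $K$, over the integers, as a sum of at most $\sum_{i\le s}\binom ni$ rectangles. Each rectangle has rank at most one over every field, and so does $J$. $\square$

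For part (b), we let the states be the points of a geometry.

**Definition 7.** The *projective automaton* $P_{q,d}$ has the projective points of $\mathbb F_q^d$ as its states. All states are starting and final. The letters act as follows:

- $\mathtt a$ shifts the coordinates cyclically.
- $\mathtt b$ adds the first coordinate to the second.
- $\mathtt h$ fixes the points with first coordinate zero and has no transition from the other points.
- $\#$ leads from every state to every state.

The *affine automaton* $A_{q,d}$ has the affine points as its states, again all starting and final. Its letters are $\mathtt a,\mathtt b,\mathtt h$ and a letter $\mathtt t$ that adds $1$ to the first coordinate.

**Proposition 8.** *For $q$ prime and $d\geq2$, both automata satisfy the hypothesis of Lemma 4 with their respective flats.*

*Proof.* Appending a letter to $u$ does one of three things to $R(u)$. It applies a symmetry of the geometry, intersects $R(u)$ with a hyperplane, or replaces a non-empty $R(u)$ by $Q$. Since $R(\epsilon)=Q$, every $R(u)$ is a flat.

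The conjugates of $\mathtt b$ by powers of $\mathtt a$ generate $\mathrm{SL}_d(\mathbb F_q)$, because their powers and iterated commutators give all elementary transvections. Adding $\mathtt t$ gives all translations as well. These groups are finite, so each of their elements is the action of a word. They are transitive on the flats of each dimension.

Thus, once one flat of some dimension is reached, all flats of that dimension are reached. Unless these flats are single points, one of them meets the hyperplane of $\mathtt h$ in a flat of dimension one less. Downward induction reaches every non-empty flat.

The same argument applies to $C(v)$, with letters prepended and permutations inverted. $\square$

*Proof of Theorem 6(b).* Let $L_{p,d}$ be the language of $P_{p,d}$. The letters other than $\#$ are partial injections. A word $w$ without $\#$ therefore has exactly $|R(w)|$ accepting paths. This number is zero or has the form $1+p+\dots+p^{k-1}$.

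The number of paths of $x\#y$ is the product of the numbers for $x$ and $y$. Hence $P_{p,d}$ is $p$-consistent.

By Lemma 5, every Möbius value is a power of $p$ up to sign, so none vanishes in characteristic $p'\ne p$. By Lemma 4 and Proposition 8, the minimal WA has one state for each non-zero subspace. $\square$

### 3.2 The bound remains tight for larger WA2s

An $n$-state NFA can need a WA2 of exponential size. Theorem 6(a) has the right exponent, up to a constant, from $r=n$ to exponentially large $r$.

**Theorem 9.** *Let $s=\lfloor\log(r+1)\rfloor$, suppose $8\le4s\le n\le r$, and let $p'\ne2$. Among languages with $|\mathrm{NFA}(L)|\le n$ and $|\mathrm{WA}_2(L)|\le r$, the largest value of $|\mathrm{WA}_{p'}(L)|$ lies between $(n/s)^{s/14}$ and $(n/s)^{2s}$. Four letters suffice for the lower bound.*

*Proof.* Theorem 6(a) gives the upper bound $1+(en/s)^s\le(4n/s)^s\le(n/s)^{2s}$.

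For the lower bound, put $d=\lfloor\log(n/s)\rfloor$ and $\ell=\lfloor s/d\rfloor$. The assumptions give $2\le d\le s$. Take $\ell$ disjoint copies of $P_{2,d}$ without the letter $\#$. Let $\mathtt a,\mathtt b,\mathtt h$ act on the first copy and fix the others. Add a fourth letter that permutes the copies cyclically. This NFA has $\ell(2^d-1)\le n$ states.

Each copy can be operated on separately. So Lemma 4 applies to the family of sets that consist of one flat from each copy. By (1), the Möbius value of such a set is the product of the values of its flats.

That product is odd exactly when every flat is empty or a single point. Hence $|\mathrm{WA}_2(L)|=2^{d\ell}-1\le r$. In characteristic $p'$ no product vanishes, so
$$|\mathrm{WA}_{p'}(L)|=G_d(2)^\ell-1\ge2^{\ell\lfloor d^2/4\rfloor}.$$
Finally, $\ell\ge s/(2d)$, $\lfloor d^2/4\rfloor\ge2d^2/9$ and $d\ge\frac23\log(n/s)$. The exponent is therefore at least $\frac2{27}s\log(n/s)$. $\square$

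### 3.3 Consistent automata can be super-polynomially smaller than NFAs of polynomial ambiguity

**Theorem 10.** *The smallest NFA of polynomial ambiguity for $L_{p,d}$ has exactly $G_d(p)-1$ states.*

The reduction to one strongly connected component in the proof follows Leung [16].

*Proof.* The non-empty sets $R(u)$ form a partial deterministic automaton of this size.

For the lower bound, write $L=L_{p,d}$. This language contains $\epsilon$ and all factors of its words. Also, $x\#y\in L$ whenever $x,y\in L$.

Take an NFA of polynomial ambiguity for $L$, and delete the states that lie on no accepting path. No state has two different cycles with the same label, since repeating them would give exponentially many accepting paths.

For a strongly connected component $D$, let the matrix $M_D^w$ count the paths labelled $w$ inside $D$. Two such paths with the same endpoints would extend to two cycles with the same label. So $M_D^w$ is a 0/1 matrix. Since $L$ is closed under factors, $M_D^w=0$ for $w\notin L$.

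Some component has $M_D^w\ne0$ for all $w\in L$. Otherwise, choose $w_D\in L$ with $M_D^{w_D}=0$ for each of the $N$ components, and let $y$ be the concatenation of the words $w_D\#$. Then $y^N\in L$. An accepting path changes component at most $N-1$ times. It thus reads a whole copy of $y$ inside one component, which is impossible.

Fix such a component and drop the subscript. The matrices $M^{\#w\#}$ with $w\in L$ form a finite semigroup $\mathcal S$ of non-zero, non-negative matrices. Let $E$ be an idempotent in its minimal ideal. As in every finite semigroup, $E\mathcal SE$ is then a group with identity $E$. Let $T\ne0$ be the sum of its elements. We have $Tg=T$ for every $g$ in the group, and so
$$(TM^\#)\,M^w\,(M^\#E)=T\,(EM^{\#w\#}E)=[w\in L]\cdot T.$$
Select a non-zero entry of $T$ and divide by it. This gives a WA over $\mathbb Q$ with $|D|$ states that recognizes $L$. By Theorem 6(b), $|D|\ge G_d(p)-1$. $\square$

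Despite this compactness, consistent automata are easy to identify.

**Proposition 11.** *Whether an $n$-state FSA is 2-consistent can be decided in polynomial time.*

*Proof.* Read the FSA as a WA2 $(\alpha,M,\omega)$. For each state $x$, let $V_x\subseteq\mathbb Z_2^{n+1}$ be the span of the vectors $(1,\alpha M^u)$ with $x\in R(u)$.

These spaces can be computed by placing $(1,\alpha)$ at the starting states and propagating along transitions. There are at most $n(n+1)$ increases in dimension. The FSA is 2-consistent exactly when the linear map $(y_0,y)\mapsto y_0+y\omega$ vanishes on $V_x$ for every final state $x$. $\square$

### 3.4 The compact characteristics can be any set of primes

A family with polynomial-size WAs in characteristic zero has them in every characteristic. There is no other restriction on where a family is compact, even if it has small NFAs.

**Theorem 12.** *For every set $\Pi$ of primes, there is a family $\{L_n\}$ over five letters with $|\mathrm{NFA}(L_n)|\le2n^{3/2}$ such that, as $n\to\infty$:*

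1. *$|\mathrm{WA}_p(L_n)|=O(n^p)$ for each fixed $p\in\Pi$;*
2. *$|\mathrm{WA}_p(L_n)|\ge n^{\Omega(\log n)}$ for each fixed prime $p\notin\Pi$;*
3. *$|\mathrm{WA}_0(L_n)|\ge n^{\Omega(\log n/\log\log n)}$.*

*The implied constants may depend on $p$.*

*Proof.* For a prime $q\le\sqrt n$, put $d=\lfloor\log_qn\rfloor\geq 2$. Let $K_q$ be the language of $A_{q,d}$, which has at most $n$ states.

Every word has zero or $q^k$ accepting paths, for some $k$. For a prime $p\ne q$, Fermat's little theorem makes the $(p-1)$-fold product of this automaton $p$-consistent. Hence $|\mathrm{WA}_p(K_q)|\le n^{p-1}$.

On the other hand, every affine Möbius value in Lemma 5 is $\pm1$ modulo $q$. Lemma 4 and (2) give
$$|\mathrm{WA}_0(K_q)|\ge|\mathrm{WA}_q(K_q)|\ge q^{\lfloor d^2/4\rfloor}.\tag3$$

Let $I_n$ be the set of primes $q\le\sqrt n$ with $q\notin\Pi$ or $q>\log n$. Using a new letter $\mathtt z$, define the disjoint union
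$$L_n=\bigcup_{q\in I_n}\mathtt z^qK_q.$$
It has an NFA with at most $\sqrt n(\sqrt n+n)$ states.

If $p\in\Pi$ and $n\ge2^p$, then $p\notin I_n$. Summing the WAs for the parts then uses at most $\sqrt n(\sqrt n+n^{p-1})$ states, which proves the first claim.

For $q\in I_n$, the matrix $H_{K_q}$ is a submatrix of $H_{L_n}$. The second claim follows from (3) with $q=p$. The third follows from (3) with a prime $q\in(\log n,2\log n]$. $\square$

## 4. Size of WA2s after a Kleene star

The Kleene star adds one non-deterministic choice to a machine, namely when to restart. For deterministic and unambiguous automata, it costs at most $2^n$ states [17]. For WA2s, subspaces take the place of subsets.

**Theorem 13.** *Let $n\ge3$. If $|\mathrm{WA}_2(L)|\le n$, then $|\mathrm{WA}_p(L^*)|\le2G_{n-1}(2)-1$ in every characteristic $p$. Some such $L$ over three letters attains this bound in every characteristic, including two.*

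*Proof.* Let $(\alpha,M,\omega)$ be a WA2 of size $n$ for $L$. We may assume $\alpha,\omega\ne0$, since otherwise $L^*=\{\epsilon\}$. Define
$$U(u)=\mathrm{span}\{\alpha M^y:u=xy,\ x\in L^*\},\qquad V(v)=\mathrm{span}\{M^y\omega:v=yx,\ x\in L^*\}.$$
Suppose that $uv\ne\epsilon$ or $\epsilon\in L$. By considering a factor from $L$ that covers the cut between $u$ and $v$, we get
$$uv\in L^*\iff U(u)\text{ is not orthogonal to }V(v).\tag4$$
If $U(u)\omega\neq0$, then $u\in L^*$ and so $\alpha\in U(u)$. Thus $U(u)$ always lies in
$$\mathcal P=\{U\le\mathbb Z_2^n:\ \alpha\in U\text{ or }U\omega=0\}.$$

*Upper bound.* Each of the two conditions defining $\mathcal P$ holds for $G_{n-1}(2)$ subspaces.

- If $\alpha\omega=1$, then $|\mathcal P|=2G_{n-1}(2)$. By (4), $H_{L^*}$ has at most $|\mathcal P|-1$ distinct non-zero rows.
- If $\alpha\omega=0$, the row of $\epsilon$ may be one extra row. But now $\langle\alpha\rangle$ meets both conditions, so $|\mathcal P|\le2G_{n-1}(2)-1$.

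In both cases the rank is at most $2G_{n-1}(2)-1$.

*Lower bound.* Take a basis $e_0,\dots,e_{n-1}$, and let $\alpha=e_0$ and $\omega=e_0^T$. Let $\mathtt a$ and $\mathtt b$ fix $e_0$ and act on $N=\langle e_1,\dots,e_{n-1}\rangle$ as in Definition 7, so that they generate $\mathrm{GL}(N)$. Let $\mathtt c$ send $e_0\mapsto e_1$ and $e_1\mapsto e_0+e_1$, and fix the other basis vectors. The members of $\mathcal P$ are the spaces $X$ and $\langle e_0\rangle+X$ with $X\le N$.

The space $U(u\sigma)$ is $U(u)M^\sigma$, with $\alpha$ adjoined when $U(u)M^\sigma\omega\neq0$. For $X\le\langle e_2,\dots,e_{n-1}\rangle$, this gives
$$\langle e_0\rangle+X\ \xrightarrow{\ \mathtt c\ }\ \langle e_1\rangle+X\ \xrightarrow{\ \mathtt c\ }\ \langle e_0,e_1\rangle+X.$$
Words in $\mathtt a,\mathtt b$ move a subspace of $N$ to any other of the same dimension. Starting from $U(\epsilon)=\langle e_0\rangle$, induction on dimension reaches every non-zero member of $\mathcal P$.

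The matrix of $\mathtt c$ is symmetric, and the transposes of $\mathtt a,\mathtt b$ generate the same group. So $V(v)^T$ also ranges over all non-zero members of $\mathcal P$. Its orthogonal complement $W$ then ranges over all members of $\mathcal P$ other than $\mathbb Z_2^n$.

By (4), the corresponding Hankel entry is $[U\not\subseteq W]$. Adding the zero row $U=0$ and the zero column $W=\mathbb Z_2^n$ gives $J-Z$, where $Z$ is the unitriangular inclusion matrix of $\mathcal P$. Its rank is at least $|\mathcal P|-1$ over every field. $\square$

## 5. Discussion and Conclusion

Theorem 6 limits how far the learning results of [1] can be improved by choosing a different field. Suppose the target has an $n$-state NFA and needs $r$ states over its best field. Then it needs only $n^{O(\log r)}$ states over any field, so a learner that chooses badly loses at most quasi-polynomially.

That loss does occur, and no fixed field avoids it. The languages $L_{2,d}$ are efficiently learnable over $\mathbb Z_2$, while a learner in any other characteristic must write down $n^{\Omega(\log n)}$ states. The languages $L_{3,d}$ impose a cost of the same form on a learner over $\mathbb Z_2$.

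The 2-consistent automata also form a tractable class of NFAs. They can be identified in polynomial time, and they can be compared and learned as WA2s. Yet they can be super-polynomially smaller than all equivalent NFAs of polynomial ambiguity.

Three gaps remain. For $p=2$ and $r=n$, the constant in front of $\log n$ in the exponent is only located between $1/4$ and $1$. Our bounds do not match when $p$ grows with $n$. They also do not match when the WA2 has size $n^{o(1)}$.
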